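\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\title{On the Condition $\delta_k+\theta_{k,k}<1$ for Matrices with Unit-Norm Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Xu used their convex $k$-sparse decomposition to give a short proof of the recovery condition $\delta_k+\theta_{k,k}<1$ of Cai and Zhang. We determine, up to an error $O(1/k)$, how far this condition can be relaxed for matrices with unit-norm columns. As $k\to\infty$, the line $\delta+\theta=1$ is the true boundary precisely where $1\le\delta/\theta\le\sqrt2$. Elsewhere the boundary is an explicit curve lying beyond the line. For such matrices $\theta_{k,k}<2/(3\sqrt3)$ is sufficient by itself, and no larger constant works for all $k$. We also find the asymptotically sharp condition on $\theta_{a,b}$ alone when $a+b\le 2k$ or $\max\{k,9\}\le a\le b\le 2a$.
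\end{abstract}

\noindent{\bf Keywords:\/} Convex $k$-sparse decomposition, $\ell_1$ minimization, restricted orthogonality constant, unit-norm columns.

\section{Introduction}

Many guarantees for $\ell_1$ minimization are expressed through two constants introduced by Cand\`es and Tao \cite{CT}. Call a vector $k$-sparse if at most $k$ of its entries are nonzero, and let $\Phi\in\R^{n\times p}$. The {\it restricted isometry constant} $\delta_k$ is the least number with
\[
\big|\|\Phi\vv\|_2^2-\|\vv\|_2^2\big|\le\delta_k\|\vv\|_2^2
\]
for all $k$-sparse $\vv$. The {\it restricted orthogonality constant} $\theta_{a,b}$ is the least number with
\[
|\langle\Phi\vu,\Phi\vv\rangle|\le\theta_{a,b}\|\vu\|_2\|\vv\|_2
\]
whenever $\vu$ is $a$-sparse, $\vv$ is $b$-sparse, and their supports are disjoint. We say that $\Phi$ {\it recovers $k$-sparse signals} if each $k$-sparse $\beta$ is the unique minimizer of $\|\gamma\|_1$ subject to $\Phi\gamma=\Phi\beta$. Throughout, $2\le k\le p$.

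Cai and Zhang proved that recovery follows from $\delta_k<1/3$ \cite{CZ}, from $\delta_{2k}<1/\sqrt2$ \cite{CZ2}, and from
\begin{equation}\label{eq:CZ}
\delta_k+\theta_{k,k}<1
\end{equation}
\cite{CZ1}, and that none of these constants can be raised. The sharp bounds on $\delta_{tk}$ for other $t$ are in \cite{CZ2,ZL}. Xu and Xu \cite{XX} derived (\ref{eq:CZ}) in a few lines from their {\sl $\ell_1$-norm invariant convex $k$-sparse decomposition}.

The sharpness of (\ref{eq:CZ}) can be seen from the matrix of Cai, Wang and Xu \cite{CWX} whose $2k$ columns are the unit vertices of a regular simplex. It fails to recover $k$-sparse signals, and it has
\begin{equation}\label{eq:simplex}
\delta_k=\frac{k-1}{2k-1},\qquad \theta_{k,k}=\frac{k}{2k-1}.
\end{equation}
Its scalar multiples give every point of the line $\delta+\theta=1$ with $1/3\le\delta<1$. But measurement matrices are commonly normalized to have columns of unit $\ell_2$ norm, and only one of these multiples is so normalized.

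In this note we find what replaces (\ref{eq:CZ}) under this normalization. For $\delta,\theta\ge0$ put
\begin{equation}\label{eq:rho}
\rho(\delta,\theta):=\left\{\begin{array}{ll}
(1+\sqrt2)\,\delta & \mbox{if } \delta\le(2-\sqrt2)\theta,\\[2pt]
\theta+\sqrt{\theta(2\delta-\theta)} & \mbox{if } (2-\sqrt2)\theta\le\delta\le\theta,\\[2pt]
\delta+\theta & \mbox{if } \theta\le\delta\le\sqrt2\,\theta,\\[2pt]
\delta+\delta\sqrt{1-\delta^2/(4\theta^2)} & \mbox{if } \sqrt2\,\theta\le\delta\le\sqrt3\,\theta,\\[2pt]
\frac{3\sqrt3}{2}\,\theta & \mbox{if } \sqrt3\,\theta\le\delta,
\end{array}\right.
\end{equation}
with $\rho(0,0)=0$. This function is continuous, homogeneous of degree one, and nondecreasing in each variable. Outside the middle range it is strictly smaller than $\delta+\theta$. For matrices with unit-norm columns we show that
\[
\rho(\delta_k,\theta_{k,k})<1
\]
guarantees stable recovery, provided that $\delta_k$ is multiplied by $k/(k-1)$ when $\delta_k<\theta_{k,k}$ (Theorem \ref{thm:3.1}). Conversely, whenever $\rho(\delta,\theta)\ge1$ we construct a failing matrix with unit-norm columns, $\delta_k\le\delta+O(1/k)$ and $\theta_{k,k}\le\theta+O(1/k)$ (Theorem \ref{thm:4.2}).

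The last line of (\ref{eq:rho}) involves restricted orthogonality alone. The best earlier condition on $\theta_{k,k}$ alone that we know for unit-norm columns is $\theta_{k,k}<1/(2\sqrt2)\approx0.354$. It follows from \cite{CZ2} and the inequality $\delta_{2k}\le2\theta_{k,k}+\delta_1$ of Bandeira, Fickus, Mixon and Wong \cite{BFMW}. In the other direction, (\ref{eq:simplex}) rules out constants above $1/2$. We close this gap, and treat other orders as well (Theorems \ref{thm:3.3} and \ref{thm:4.3}). For example, for unit-norm columns each of
\[
\theta_{k,k}<\frac{2}{3\sqrt3}\approx0.385,\qquad\quad
\theta_{k,2k}<3^{-3/4}\approx0.439\quad(k\ge9)
\]
is sufficient, and neither constant can be replaced by a larger one independent of $k$.

Section 2 combines the convex sparse decomposition with the normalization to obtain two inequalities. Section 3 derives the recovery conditions from them. Section 4 contains the examples.

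\section{Convex Sparse Decomposition and Unit-Norm Columns}

As in \cite{XX}, $\vv(i)$ is the $i$th entry of $\vv$, and $\vv_H$ agrees with $\vv$ on $H$ and vanishes elsewhere. We write convex combinations as expectations. In this language the decomposition of \cite[Theorem 2.1]{XX}, found also in \cite[Lemma 1.1]{CZ2}, reads as follows.

\begin{lemma}\label{lem:2.1}
Let $m$ be a positive integer, $\|\vv\|_1\le C$ and $\|\vv\|_\infty\le C/m$. There is a random $m$-sparse vector $\vw$, taking finitely many values, with $\E\vw=\vv$, $\|\vw\|_1=\|\vv\|_1$ and $\|\vw\|_\infty\le C/m$.
\end{lemma}

The invariance of the $\ell_1$ norm forces $\vw$ to vanish wherever $\vv$ does. Choosing the least admissible $C$, we get
\begin{equation}\label{eq:w}
\|\vw\|_2^2\le\max\big\{\|\vv\|_1\|\vv\|_\infty,\ \|\vv\|_1^2/m\big\}.
\end{equation}

In the rest of this section $\Phi$ has unit-norm columns. Then $A:=\Phi^T\Phi-I$ has zero diagonal. Write $Q(\vu,\vv):=\vu^TA\vv$ and $Q(\vv):=Q(\vv,\vv)$. For $h\in\R^p$ and a set $H$ with $h_H\ne0$, define
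\begin{equation}\label{eq:UV}
U:=-\frac{Q(h_H)}{\|h_H\|_2^2},\qquad V:=-\frac{Q(h_H,h_{H^c})}{\|h_H\|_2^2},
\end{equation}
so that
\begin{equation}\label{eq:basic}
\langle\Phi h_H,\Phi h\rangle=(1-U-V)\|h_H\|_2^2.
\end{equation}
The proof of (\ref{eq:CZ}) in \cite{XX} bounds $U$ by $\delta_k$ and $V$ by $\theta_{k,k}$. The zero diagonal allows each constant to control $U$ and $V$ jointly. For restricted orthogonality we split $H$ at random, an averaging device also used in \cite{BFMW}.

\begin{lemma}\label{lem:2.2}
Let $|H|=K\ge2$, and let $i,j,m$ be nonnegative integers with $i\le a$, $j+m\le b$ and $i+j\le K$. If $R\ge0$ satisfies
\begin{equation}\label{eq:R}
R\,\|h_{H^c}\|_1\|h_{H^c}\|_\infty\le\|h_H\|_2^2
\quad\mbox{and}\quad
R\,\|h_{H^c}\|_1^2\le m\|h_H\|_2^2,
\end{equation}
then
\[
\theta_{a,b}^2\ \ge\ \frac{ij}{(K-1)^2}\,U^2+\frac{iR}{K}\,V^2 .
\]
\end{lemma}

\begin{proof}
Assume $\|h_H\|_2=1$ and denote the right side by $\Sigma$. By Lemma \ref{lem:2.1} and (\ref{eq:w}), there is a random $m$-sparse $\vw$ supported in $H^c$ with $R\,\E\vw=Rh_{H^c}$ and $R\|\vw\|_2^2\le1$. (If $m=0$, then $Rh_{H^c}=0$ and we take $\vw=0$.) Independently of $\vw$, choose disjoint sets $I,J\subset H$ of sizes $i,j$ uniformly at random, and put
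\[
\vu:=h_I,\qquad \vv:=\frac{KU}{K-1}\,h_J+RV\vw .
\]
These vectors are $a$-sparse and $b$-sparse, with disjoint supports. Since $A$ has zero diagonal, $\E Q(h_I,h_J)=\frac{ij}{K(K-1)}Q(h_H)$. Hence $\E Q(\vu,\vv)=-\Sigma$. Also
\[
\E\|\vu\|_2^2\cdot\E\|\vv\|_2^2\le\frac iK\Big(\frac{KjU^2}{(K-1)^2}+RV^2\Big)=\Sigma .
\]
The Cauchy--Schwarz inequality gives $\Sigma\le\theta_{a,b}\sqrt\Sigma$.
\end{proof}

The second lemma carries the restricted isometry bound over to vectors that are not sparse. Transfer inequalities of this kind were proved by Oliveira \cite{O} and by Lecu\'e and Mendelson \cite{LM}, using sampling with replacement. We instead build an $\ell_1$-norm invariant decomposition one coordinate at a time and follow $Q$ along the way. The elimination step is the one in \cite{CZ2}; in survey sampling it is due to Till\'e \cite{T}.

\begin{lemma}\label{lem:2.3}
Let $\vv\in\R^p$, and for $i$ in the support of $\vv$ let $\pi_i\in(0,1]$ satisfy $\sum_i\pi_i\le k$. Then
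\[
|Q(\vv)|\le\frac{k\,\delta_k}{k-1}\sum_i\frac{\vv(i)^2}{\pi_i}.
\]
\end{lemma}

\begin{proof}
If $\vd$ is supported in a set of size $l\ge k$, averaging $Q(\vd_I)$ over the $k$-element subsets $I$ of that set gives
\begin{equation}\label{eq:lift}
|Q(\vd)|\le\frac{l-1}{k-1}\,\delta_k\|\vd\|_2^2 .
\end{equation}
The lemma is clear for $k$-sparse $\vv$, so suppose $\vv$ is not $k$-sparse. After changing signs of columns we may assume $\vv\ge0$. By continuity there is $\tau>0$ with
\begin{equation}\label{eq:tau}
\sum_i\min\{\vv(i),\tau\}=k\tau .
\end{equation}
Fix $\tau$ and let $N(\vv):=\sum_i\vv(i)\max\{\vv(i),\tau\}$. We claim that if $0\le\mu\le\tau$, then every $\vv\ge0$ that satisfies (\ref{eq:tau}) and has all its nonzero entries at least $\mu$ obeys
\begin{equation}\label{eq:ind}
|Q(\vv)|\le\delta_k\Big(N(\vv)+\frac{k\tau(\tau-\mu)}{k-1}\Big).
\end{equation}

We use induction on the size $l\ge k$ of the support. For $l=k$ the claim follows from $\|\vv\|_2^2\le N(\vv)$. For $l>k$, continuity gives $\sigma\in(\mu,\tau]$ with
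\[
(l-1)\sigma=\sum_i\min\{\vv(i),\sigma\}\le k\tau .
\]
Let $\vd(i):=\max\{\sigma-\vv(i),0\}$ on the support of $\vv$, and $\vd(i):=0$ elsewhere. Then $\|\vd\|_1=\sigma$ and $\|\vd\|_\infty\le\sigma-\mu$. Pick an index $i$ with probability $\vd(i)/\sigma$ and set
\[
\vv':=\vv+\vd-\sigma\ve_i ,
\]
where $\ve_i$ is the $i$th coordinate vector. The vector $\vv'$ has $l-1$ nonzero entries, all at least $\sigma$. It has the same $\ell_1$ norm as $\vv$, and differs from $\vv$ only where both are at most $\tau$. So $\vv'$ satisfies (\ref{eq:tau}), and $N(\vv')=N(\vv)$. From $\E(\sigma\ve_i)=\vd$ and $Q(\ve_i)=0$ we get $\E Q(\vv')=Q(\vv)-Q(\vd)$. By (\ref{eq:lift}),
\[
|Q(\vd)|\le\delta_k\frac{(l-1)\sigma(\sigma-\mu)}{k-1}\le\delta_k\frac{k\tau(\sigma-\mu)}{k-1}.
\]
The induction hypothesis for $\vv'$, with $\sigma$ in place of $\mu$, now yields (\ref{eq:ind}).

By (\ref{eq:tau}) we have $k\tau^2\le N(\vv)$, so (\ref{eq:ind}) with $\mu=0$ gives $|Q(\vv)|\le\frac{k}{k-1}\delta_kN(\vv)$. Finally, for $z\ge0$ and $0<\pi\le1$,
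\[
z\max\{z,\tau\}+\tau\min\{z,\tau\}\le z^2/\pi+\tau^2\pi .
\]
Summing over the support and using (\ref{eq:tau}), we obtain $N(\vv)\le\sum_i\vv(i)^2/\pi_i$.
\end{proof}

\section{RIP Conditions for Unit-Norm Columns}

We begin with the joint condition on $\delta_k$ and $\theta_{k,k}$.

\begin{theorem}\label{thm:3.1}
Let $\Phi$ have unit-norm columns. Put $\theta:=\theta_{k,k}$, and put $\delta:=\delta_k$ if $\delta_k\ge\theta$ and $\delta:=\frac{k}{k-1}\delta_k$ otherwise. Suppose that
\[
\rho(\delta,\theta)<1 .
\]
If $\beta$ is $k$-sparse, $\|y-\Phi\beta\|_2\le\varepsilon$, and $\hat\beta$ minimizes $\|\gamma\|_1$ subject to $\|y-\Phi\gamma\|_2\le\varepsilon$, then
\[
\|\hat\beta-\beta\|_2\le\frac{2\sqrt{2(1+\delta_k)}}{1-\rho(\delta,\theta)}\,\varepsilon .
\]
In particular, $\Phi$ recovers $k$-sparse signals.
\end{theorem}

\begin{proof}
Suppose $h:=\hat\beta-\beta\ne0$. Let $T$ index $k$ largest entries of $h$ in absolute value, and let $S:=T^c$. As usual (see \cite{CWX}), $\|\hat\beta\|_1\le\|\beta\|_1$ implies $\|h_S\|_1\le\|h_T\|_1$. Define $U,V$ by (\ref{eq:UV}) with $H=T$. We shall prove
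\begin{equation}\label{eq:goal}
U+V\le\rho(\delta,\theta).
\end{equation}
This suffices. Indeed, (\ref{eq:basic}) and $\|\Phi h\|_2\le2\varepsilon$ then give $(1-\rho(\delta,\theta))\|h_T\|_2\le2\varepsilon\sqrt{1+\delta_k}$, while $\|h_S\|_2^2\le\|h_S\|_1\|h_S\|_\infty\le\|h_T\|_2^2$.

If $\theta=0$, then $A=0$ and (\ref{eq:goal}) is trivial. Let $\theta>0$. Since $U$ and $V$ do not change when $h$ is rescaled, we may assume
\begin{equation}\label{eq:norm}
\|h_T\|_2^2=k,\qquad \|h_S\|_1\le k,\qquad \|h_S\|_\infty\le1 .
\end{equation}
For $0\le i\le k$, Lemma \ref{lem:2.2} with $a=b=k$, $j=k-i$, $m=i$ and $R=i/k$ gives
\[
\theta^2\ge\frac{i(k-i)}{(k-1)^2}U^2+\frac{i^2}{k^2}V^2 .
\]
Let $i$ be binomial with parameters $k$ and $x$. Then $\E\,i(k-i)=k(k-1)x(1-x)$ and $\E\,i^2\ge k^2x^2$, so
\begin{equation}\label{eq:ellipse}
x(1-x)U^2+x^2V^2\le\theta^2\qquad(0\le x\le1).
\end{equation}
In particular $V\le\theta$. Clearly also $U\le\delta$.

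Next let $0<w<1$ and
\[
\vu:=(1+w)h_T+(1-w)h_S,\qquad \vv:=(1-w)h_T-(1+w)h_S .
\]
Apply Lemma \ref{lem:2.3} to $\vu$, with $\pi_i=\frac{1+w}2$ on $T$ and $\pi_i=\frac{1-w}2|h(i)|$ on $S$. By (\ref{eq:norm}) this gives $|Q(\vu)|\le4k\cdot\frac{k\delta_k}{k-1}$. Replacing $w$ by $-w$ in the $\pi_i$ gives the same bound for $|Q(\vv)|$. The term $Q(h_S)$ cancels in
\[
(1-w)^2Q(\vv)-(1+w)^2Q(\vu)=8k(1+w^2)\Big(wU+\frac{1-w^2}2V\Big).
\]
Hence
\begin{equation}\label{eq:parabola}
wU+\frac{1-w^2}{2}V\le\frac{k\,\delta_k}{k-1}\qquad(0<w<1).
\end{equation}
When $\delta<\theta$, the right side equals $\delta$. We now go through the five ranges in (\ref{eq:rho}).
\begin{enumerate}
\item $\delta\le(2-\sqrt2)\theta$. For $w=\sqrt2-1$ we have $\frac{1-w^2}2=w$, so (\ref{eq:parabola}) gives $U+V\le(1+\sqrt2)\delta$.

\item $(2-\sqrt2)\theta\le\delta<\theta$. Take $w=\sqrt{2\delta/\theta-1}\in[\sqrt2-1,1)$. Then $w\ge\frac{1-w^2}2$, so (\ref{eq:parabola}) and $V\le\theta$ give
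\[
w(U+V)\le\delta+\Big(w-\frac{1-w^2}2\Big)\theta=w(1+w)\theta=w\rho(\delta,\theta).
\]

\item $\theta\le\delta\le\sqrt2\,\theta$. Add $U\le\delta$ and $V\le\theta$.

\item $\sqrt2\,\theta\le\delta\le\sqrt3\,\theta$. Take $x=2\theta^2/\delta^2\in[\frac23,1]$ and $V_0=\delta\sqrt{1-\delta^2/(4\theta^2)}\ge\delta/2$. The point $(\delta,V_0)$ gives equality in (\ref{eq:ellipse}). By the Cauchy--Schwarz inequality,
\[
x(1-x)\delta U+x^2V_0V\le\theta^2=x(1-x)\delta^2+x^2V_0^2 .
\]
Thus $xV_0(V-V_0)\le(1-x)\delta(\delta-U)\le xV_0(\delta-U)$, and so $U+V\le\delta+V_0$.

\item $\sqrt3\,\theta\le\delta$. By (\ref{eq:ellipse}) with $x=\frac23$,
\[
(U+V)^2\le\Big(\frac92+\frac94\Big)\Big(\frac29U^2+\frac49V^2\Big)\le\frac{27}4\theta^2 .
\]
\end{enumerate}
This proves (\ref{eq:goal}).
\end{proof}

\begin{remark}
The factor $k/(k-1)$ cannot simply be dropped. The simplex matrix fails, although (\ref{eq:simplex}) gives $\rho(\delta_k,\theta_{k,k})<\delta_k+\theta_{k,k}=1$.
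\end{remark}

We turn to conditions on $\theta_{a,b}$ alone. For $0<s\le t$ let
\[
\Omega(s,t):=\{(x,x'):\ 0\le x\le s,\ 0\le x'\le t,\ x+x'\le1\}
\]
and
\begin{equation}\label{eq:Theta}
\Theta(s,t):=\max_{(x,x')\in\Omega(s,t)}\sqrt{\frac{xx'(t-x')}{t}} .
\end{equation}
The maximum is easy to locate. On $[0,\min\{1,t\}]$ the cubic $x'(1-x')(t-x')$ increases up to
\[
\xi_0:=\frac{1+t-\sqrt{1-t+t^2}}3<\frac{\min\{1,t\}}2
\]
and decreases afterwards. Hence
\begin{equation}\label{eq:xi}
\Theta(s,t)^2=\frac{\zeta\xi\eta}{t},\quad\mbox{where}\quad
\xi:=\left\{\begin{array}{ll}t/2&\mbox{if } s+t/2\le1,\\ \max\{1-s,\xi_0\}&\mbox{otherwise},\end{array}\right.
\end{equation}
$\zeta:=\min\{s,1-\xi\}$ and $\eta:=t-\xi$. For instance, $\Theta(1,1)=2/(3\sqrt3)$ and $\Theta(1,2)=\Theta(2,2)=3^{-3/4}$.

\begin{theorem}\label{thm:3.3}
Let $a\le b$ be positive integers such that
\begin{equation}\label{eq:range}
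a+b\le2k\qquad\mbox{or}\qquad\max\{k,9\}\le a\le b\le2a .
\end{equation}
If $\Phi$ has unit-norm columns and $\theta_{a,b}<\Theta(a/k,b/k)$, then $\Phi$ recovers $k$-sparse signals.
\end{theorem}

\begin{proof}
Let $s=a/k$ and $t=b/k$. If recovery fails, then as in the previous proof there is $h$ with $\Phi h=0$ that satisfies (\ref{eq:norm}). Order the coordinates so that $|h(1)|\ge|h(2)|\ge\cdots$, and set $h(l)=0$ for $l>p$.

We shall choose an integer $r\ge0$ and apply Lemma \ref{lem:2.2} to $H=\{1,\dots,K\}$, where $K=k+r$. Let $j$ take the values $\lfloor\xi K\rfloor$ and $\lceil\xi K\rceil$ at random, with mean $\xi K$, and put
\[
i:=\min\{a,K-j\},\qquad m:=b-j,\qquad R:=\frac{m+\xi r}{k}.
\]
Note that $\E R=\eta$. In each of the two cases below we check that the lemma applies, that $\E\,i=\zeta K$, and that $i$ is either always $a$ or always $K-j$.

\smallskip
{\it Case 1: $\eta\le1$.} Take $r=0$. Then $m$ is a rounding of $k\eta$, so $0\le m\le k$, and (\ref{eq:R}) follows from (\ref{eq:norm}). If $\xi\le1-s$, then $j\le k-a$ and $i=a=\zeta k$. Otherwise $j\ge k-a$, so $i=k-j$, whose mean is $\zeta k$.

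\smallskip
{\it Case 2: $\eta>1$.} By (\ref{eq:xi}), $\eta\le\max\{t/2,\,s+t-1\}$. So $a+b>2k$, and the second alternative in (\ref{eq:range}) holds. Then $\xi=\xi_0\in[\frac13,\frac12)$ and $\zeta=1-\xi$. Put $M:=k\eta+1>3$, so that $M-2<kR<M$. Write $L_q:=\sum_{l>k+q}|h(l)|$, and let $r$ be the least nonnegative integer with
\begin{equation}\label{eq:r}
L_r\,|h(k+r+1)|\le k^2/M .
\end{equation}
For $q\ge1$ we have $L_q+q|h(k+q+1)|\le k$, and therefore $L_q|h(k+q+1)|\le k^2/(4q)$. Hence $r\le\lceil M/4\rceil\le M/2$.

Since $\|h_H\|_2^2\ge k$, the first inequality in (\ref{eq:R}) follows from (\ref{eq:r}). If $r\ge1$, minimality gives $|h(k+r)|>k/M$. So in all cases $L_r\le k(1-r/M)$, and
\[
\frac{m}{kR}=1-\frac{\xi r}{kR}\ge1-\frac{r}{2(M-2)}\ge1-\frac{3r}{2M}\ge\Big(1-\frac rM\Big)^2\ge\frac{L_r^2}{k^2}.
\]
This shows that $m>0$ and gives the second inequality in (\ref{eq:R}).

From $M\le2a-k/3+1$ and $a\ge\max\{k,9\}$ we get
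\[
k+\frac M4\le\frac{17a}{12}+\frac14\le\frac{3a-1}2\le\Big\lfloor\frac{3a}2\Big\rfloor .
\]
Thus $K\le3a/2$ and $\zeta K\le a$. As $K-j$ is a rounding of $\zeta K$, we conclude that $i=K-j$ and $\E\,i=\zeta K$.

\smallskip
In both cases $i$ and $R$ are nonincreasing affine functions of $j$, so $\E(iR)\ge\zeta K\eta$. Among integer random variables with mean $\xi K$, the variable $j$ has the least variance. Comparison with the binomial law gives ${\rm Var}\,j\le K\xi(1-\xi)$, and hence $\E(ij)\ge K(K-1)\zeta\xi$. By (\ref{eq:basic}) we have $U+V=1$. Averaging the conclusion of Lemma \ref{lem:2.2}, we obtain
\[
\theta_{a,b}^2\ge\zeta(\xi U^2+\eta V^2)\ge\frac{\zeta\xi\eta}{\xi+\eta}=\Theta(s,t)^2,
\]
contrary to the hypothesis.
\end{proof}

\section{Sharpness of the Conditions}

Like the examples of Davies and Gribonval \cite{DG} and of Cai and Zhang \cite{CZ2}, ours are built around one null vector whose entries take two values. To keep the columns normalized, we prescribe the Gram matrix directly.

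Fix numbers $U,V,W$ with
\begin{equation}\label{eq:UVW}
U,V>0,\qquad U+V=1,\qquad 0\le W\le V .
\end{equation}
For $(x,x')\in\Omega(s,t)$ let
\[
B(x,x'):=\begin{pmatrix}
U\sqrt{xx'} & V\sqrt{x(t-x')}\\[2pt]
V\sqrt{(s-x)x'} & -W\sqrt{(s-x)(t-x')}
\end{pmatrix}.
\]
We write $\|B\|$ for the spectral norm and $\|B\|_F$ for the Frobenius norm.

\begin{lemma}\label{lem:4.1}
For each $k\ge2$ there is a matrix $\Phi$ with unit-norm columns that does not recover $k$-sparse signals and satisfies
\begin{eqnarray}
\delta_k&\le&\max_{|y|+|z|=1}|Uy^2+2Vyz-Wz^2|+\frac3{k-1},\label{eq:exdelta}\\
\theta_{a,b}&\le&\max_{\Omega(s,t)}\|B(x,x')\|+\frac{2\sqrt{st}}{k-1}\label{eq:extheta}
\end{eqnarray}
for all $a\le b$, where $s=a/k$ and $t=b/k$.
\end{lemma}

\begin{proof}
Choose an integer $L\ge k$ such that $\nu:=k/L$ is within $1/k$ of $V-W$, and put $c:=(V-\nu)/(k-\nu)$. Then $c<1$ and $|kc-W|\le2/(k-1)$. Split $k+L$ indices into sets $T$ and $S$ of sizes $k$ and $L$. Let $G$ be the symmetric matrix with unit diagonal whose other entries are
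\[
-\frac U{k-1}\ \mbox{ within } T,\qquad -\frac Vk\ \mbox{ between } T\mbox{ and }S,\qquad c\ \mbox{ within } S .
\]
Let $h$ equal $1$ on $T$ and $\nu$ on $S$. Since $1+(L-1)c=V/\nu$, we have $Gh=0$.

On vectors with sum zero supported in $T$, or in $S$, the matrix $G$ acts as the positive scalar $1+U/(k-1)$, or $1-c$. On the remaining plane, which contains $h$, it is singular with trace $V+V/\nu>0$. Hence $G=\Phi^T\Phi$ for a $(k+L-1)\times(k+L)$ matrix $\Phi$ with unit-norm columns. The vectors $h_T$ and $-h_S$ have the same image and the same $\ell_1$ norm, so recovery fails.

Let $\tilde A$ be the matrix that is constant on each block, diagonal included, with values $-U/k$, $-V/k$ and $W/k$. The entries of $G-I-\tilde A$ are bounded in absolute value by $\frac{2}{k(k-1)}$ off the diagonal and by $\frac1k$ on it. An $a$-sparse vector $\vu$ has $\|\vu\|_1\le\sqrt a\|\vu\|_2$. So replacing $G-I$ by $\tilde A$ costs at most the last terms in (\ref{eq:exdelta}) and (\ref{eq:extheta}).

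If $y,z$ are the sums of the entries of $\vu$ over $T$ and $S$, and $y',z'$ are those of $\vv$, then
\[
\vu^T\tilde A\vv=-\frac1k\big(Uyy'+V(yz'+zy')-Wzz'\big).
\]
For $k$-sparse $\vu=\vv$ we have $|y|+|z|\le\sqrt k\|\vu\|_2$, which gives (\ref{eq:exdelta}). Now let $\vu,\vv$ be $a$-sparse and $b$-sparse with disjoint supports, which meet $T$ in $xk$ and $x'k$ points. Then $(x,x')\in\Omega(s,t)$. Moreover $|y|\le\sqrt{xk}\,\|\vu_T\|_2$ and $|z|\le\sqrt{(s-x)k}\,\|\vu_S\|_2$, and likewise for $\vv$. This gives (\ref{eq:extheta}).
\end{proof}

We shall bound $\|B\|$ in two ways. The first is
\begin{equation}\label{eq:crude}
\|B\|\le\|B\|_F\le\sqrt{st}\,\max\{U,V\}.
\end{equation}
For the second, let $\theta>0$, let $\sigma_1\ge\sigma_2$ be the singular values of $B$, and put
\[
f:=\theta^4-\theta^2\|B\|_F^2+(\det B)^2=(\theta^2-\sigma_1^2)(\theta^2-\sigma_2^2).
\]
If $f\ge0$ and $|\det B|\le\theta^2$, then $\|B\|\le\theta$. The function $\|B\|_F^2$ is affine in each of $x$ and $x'$, and
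\begin{equation}\label{eq:det}
(\det B)^2=(UW+V^2)^2\,x(s-x)\,x'(t-x').
\end{equation}
So $f$ is concave in each variable separately. Consequently, when $s+t\ge1$, it suffices to check $f\ge0$ on those points of $\Omega(s,t)$ that lie on the axes or on the line $x+x'=1$.

\begin{theorem}\label{thm:4.2}
Let $\rho(\delta,\theta)\ge1$ and $k\ge2$. There is a matrix with unit-norm columns that does not recover $k$-sparse signals and has
\[
\delta_k\le\delta+\frac3{k-1},\qquad \theta_{k,k}\le\theta+\frac2{k-1}.
\]
\end{theorem}

\begin{proof}
By homogeneity we may assume $\rho(\delta,\theta)=1$. In the first range of (\ref{eq:rho}) we can lower $\theta$ without changing $\rho$, and in the last range we can lower $\delta$. So we may also assume $(2-\sqrt2)\theta\le\delta\le\sqrt3\,\theta$. We apply Lemma \ref{lem:4.1} with $s=t=1$.

Suppose first that $\delta\le\theta$. Take $V=\theta$ and $U=W=\sqrt{\theta(2\delta-\theta)}\le V$. Then (\ref{eq:UVW}) holds, and $\|B\|\le\theta$ by (\ref{eq:crude}). If $|y|+|z|=1$ and $w=\big||y|-|z|\big|$, then
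\[
|U(y^2-z^2)+2Vyz|\le wU+\frac{1-w^2}2V\le\frac{U^2+V^2}{2V}=\delta .
\]

Suppose next that $\delta\ge\theta$. Take $U=\delta$ and
\[
\begin{array}{lll}
V=\theta, & W=0 & \mbox{if } \delta\le\sqrt2\,\theta,\\[2pt]
V=\delta\sqrt{1-\delta^2/(4\theta^2)},\quad & W=U-2V^2/U\quad & \mbox{if } \delta\ge\sqrt2\,\theta .
\end{array}
\]
In the second line $U/2\le V\le U/\sqrt2$, so $0\le W\le V$. In both lines (\ref{eq:UVW}) holds, $V\le\theta$ and $V\le U\le2V$. The maximum in (\ref{eq:exdelta}) is therefore at most $U=\delta$. By (\ref{eq:det}), $|\det B|\le3V^2/4\le\theta^2$. On the axes $\|B\|_F\le V\le\theta$, so $f\ge0$ there. On the line $x+x'=1$, with $q=xx'$,
\[
f=\theta^2(\theta^2-V^2)-\theta^2(U^2+W^2-2V^2)\,q+(UW+V^2)^2q^2 .
\]
If $\delta\le\sqrt2\,\theta$, all three terms are nonnegative. If $\delta\ge\sqrt2\,\theta$, put $D:=U^2-V^2=UW+V^2$. Then
\[
\theta^2=\frac{U^4}{4D},\qquad \theta^2-V^2=\frac{U^2W^2}{4D},\qquad U^2+W^2-2V^2=\frac{2DW}U,
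\]
so $f=\big(Dq-\frac{U^3W}{4D}\big)^2\ge0$. Hence $\|B\|\le\theta$ on $\Omega(1,1)$.
\end{proof}

The same family shows that Theorem \ref{thm:3.3} is asymptotically sharp.

\begin{theorem}\label{thm:4.3}
Let $k\ge2$, let $a\le b$ be positive integers, and put $s=a/k$, $t=b/k$. There is a matrix with unit-norm columns that does not recover $k$-sparse signals and has
\[
\theta_{a,b}\le\Theta(s,t)+\frac{2\sqrt{st}}{k-1}.
\]
\end{theorem}

\begin{proof}
With the notation of (\ref{eq:xi}), take $U=\eta/t$, $V=W=\xi/t$ and $\theta=\Theta(s,t)$. By Lemma \ref{lem:4.1} it suffices to show that $\|B\|\le\theta$ on $\Omega(s,t)$. If $s+t/2\le1$, then $U=V=\frac12$ and $\theta=\sqrt{st}/2$, so (\ref{eq:crude}) applies.

Let $s+t/2>1$, so that $\zeta=1-\xi$. Put
\[
g:=\eta-\xi\ge0,\qquad \Lambda:=\xi\eta-g\zeta .
\]
The derivative of $x'(1-x')(t-x')$ at $\xi$ is $-\Lambda$. Hence $\Lambda\ge0$, and either $\Lambda=0$ or $s=\zeta$.

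We first note that $\zeta\eta\ge\xi s$. This is clear if $s=\zeta$. If $\Lambda=0$, then $g>0$ and $g\zeta\eta=\xi\eta^2\ge\xi(\eta^2-\xi^2)=g\xi t\ge g\xi s$. It follows that $V^2st\le\theta^2$. Now write $y:=s-x$ and $P:=xx'(t-x')$, so that
\[
\|B\|_F^2=(1-2V)xx'+V^2st,\qquad (\det B)^2=V^2yP .
\]
Thus $f\ge0$ on the axes. Also $P\le t\theta^2$ by (\ref{eq:Theta}), so $(\det B)^2\le V^2st\,\theta^2\le\theta^4$.

It remains to consider $x=\zeta-d$, $x'=\xi+d$. Here
\[
t\|B\|_F^2=P+xd^2+\xi^2y,\qquad t\theta^2-P=\Lambda d+(x+g)d^2 .
\]
The first identity gives $t^2f=(t\theta^2-P)(t\theta^2-\xi^2y)-t\theta^2xd^2$. Substituting the second, together with $t\theta^2=\zeta\xi\eta$ and $g\zeta=\xi\eta-\Lambda$, we find
\begin{equation}\label{eq:f}
\frac{t^2f}{\xi}=\Lambda d\,(x\eta-\xi y)+\xi d^2\big(\eta^2-(x+g)y\big).
\end{equation}
The last term is nonnegative, because $(x+g)+y=s+g\le t+g=2\eta$. This settles the case $\Lambda=0$.

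If $s=\zeta$, then $y=d$ and $0\le d\le\eta$. For $x\ge\xi$ the first term in (\ref{eq:f}) is nonnegative as well. For $x<\xi$ we use $\xi\eta-gx=\Lambda+gd\ge0$ to rewrite (\ref{eq:f}) and estimate it:
\begin{eqnarray*}
\frac{t^2f}{\xi}&=&d\big((x\eta+gd)(\xi\eta-gx)-\xi xd^2\big)\\
&\ge&d^2\big((x+g)(\xi\eta-gx)-\xi x\eta\big)\ =\ d^2g(\xi-x)(\eta+x)\ \ge\ 0 .
\end{eqnarray*}
Hence $f\ge0$ on $\Omega(s,t)$, and $\|B\|\le\theta$.
\end{proof}

\begin{remark}
The examples have one more column than rows, but this is not essential. For a direct sum of two matrices, each of $\delta_k$ and $\theta_{a,b}$ is the larger of the values for the two summands. Taking as second summand a wide matrix with unit-norm columns and sufficiently small inner products between columns, we get examples with $p/n$ arbitrarily large.
\end{remark}

\begin{remark}
Some restriction such as (\ref{eq:range}) is needed in Theorem \ref{thm:3.3}. For $a=k/2$ and $b=4k$ the simplex matrix has $\theta_{a,b}^2\to3/16$ as $k\to\infty$, whereas $\Theta(\frac12,4)^2=7/32$. We have not determined the threshold for such unbalanced orders.
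\end{remark}

\end{document}
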